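# How Likely Are Many-Way Ties under Baldwin and Other Elimination Rules?

Claude

*Autonomous unpublished manuscript*

## Abstract

Under STV and Coombs with at least four alternatives, $n$ uniformly random votes produce a $k$-way tie with probability $\Theta(n^{-(k-1)/2})$ (Xia, 2021). We ask whether this law extends to other rules that repeatedly eliminate a lowest-scoring alternative, with ties handled in parallel universes. It does not, and the deciding invariant is the *degree* of the scoring vectors as polynomials in the position.

Suppose that all sufficiently long scoring vectors of the rule have degree $D$. For fixed $m\ge k$ alternatives, with $k$ large, and all sufficiently large $n$, we prove that a $k$-way tie has probability $\Theta(n^{-\ell/2})$, where

$$\ell=(1+o(1))\,\frac{(\log_2k)^{D+1}}{(D+1)!\,\log_2\log_2k}.$$

The $o(1)$ term vanishes as $k\to\infty$, uniformly in $m$, so all-way ties are included. Baldwin's rule is the case $D=1$. When $m$ may be chosen freely, we obtain a dichotomy for all integer scoring elimination rules: the least exponent is polylogarithmic in $k$ if and only if the degrees do not tend to infinity. The results also hold for the max smoothed likelihood in every closed, strictly positive model whose convex hull contains the uniform distribution.

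## 1 Introduction

Imagine an election decided in rounds, each of which removes an alternative with the lowest score. If several alternatives share the lowest score, every choice is followed up, and each alternative that survives some sequence of choices is a co-winner. How many coincidences must occur in a large electorate for there to be $k$ co-winners?

The natural guess is $k-1$, each with probability of order $n^{-1/2}$. Xia [1] confirmed it for STV and Coombs, which eliminate by plurality and veto scores. He introduced them as members of the class of *multi-round score-based elimination (MRSE) rules*, but analyzed only these two. This leads to our question.

> *Which property of the scoring vectors governs the likelihood of ties under an elimination rule?*

Baldwin's rule, which eliminates by Borda scores, shows why the answer may vary.

**Example 1.** Suppose that earlier ties leave four possible sets of survivors, $S_{ij}=S\cup\{c_i,d_j\}$ with $i,j\in\{0,1\}$. Let $\Delta_{ij}$ be the difference between the Borda scores of $a,b\in S$ in $S_{ij}$. Borda scores are sums of pairwise comparisons, so
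$$\Delta_{00}+\Delta_{11}=\Delta_{01}+\Delta_{10}.$$
If $a$ and $b$ tie in three of the branches, then they tie in the fourth at no further cost.

We determine how much can be gained from such dependencies.

**The Model.** There are $m$ alternatives and $n$ agents. Under *Impartial Culture (IC)*, the votes are independent and uniformly random. More generally, in the smoothed framework of [1, 2], an adversary picks each agent's distribution from a set $\Pi$, and we study
$$\mathrm{Tie}(k,m,n)=\sup_{\vec\pi\in\Pi^n}\Pr\nolimits_{\vec\pi}(\text{there are exactly $k$ winners}).$$
Throughout, $\Pi$ is closed, its probabilities are bounded away from zero, and its convex hull contains the uniform distribution. The electorate grows with $k$ and $m$ fixed. Logarithms are in base 2.

**Our Contributions.** Let $d_j$ be the degree of the polynomial that interpolates the scoring vector used on $j$ alternatives. Borda has degree $1$. The scores $(j-1)^D,\dots,1^D,0$ have degree $D$ for $j>D$. Plurality and veto have the largest possible degree, $j-1$. Define
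$$\Lambda_D(k)=\frac{(\log k)^{D+1}}{(D+1)!\,\log\log k}.$$
Table 1 summarizes the results.

| Rule | Exponent $\ell$ | Range | Source |
|---|---|---|---|
| STV, Coombs | $k-1$ | $m\ge\max(k,4)$, large $n$ | [1] |
| Baldwin | $\sim\dfrac{\log^2k}{2\log\log k}$ | all $m\ge k$, large $n$ | Theorem 3 |
| $d_j=D$ for all large $j$ | $\sim\Lambda_D(k)$ | all $m\ge k$, large $n$ | Theorem 3 |
| $\liminf d_j=D<\infty$ | $\sim\Lambda_D(k)$ | minimum over $m,n$ | Theorem 4 |
| $d_j\to\infty$ | $(\log k)^{\omega(1)}$ | minimum over $m,n$ | Theorem 4 |

*Table 1: A $k$-way tie has likelihood $\Theta(n^{-\ell/2})$. Asymptotics of $\ell$ refer to $k\to\infty$.*

For instance, under Baldwin's rule about $\log^2m/(2\log\log m)$ coincidences are necessary and sufficient to make *all* $m$ alternatives co-winners. Under STV it takes $m-1$.

**Technical Innovations.** The exponent is the least rank of the linear equations that express the ties of a profile with $k$ winners. For the lower bound, we show that many winners force a large forest of pairs, each of which ties in many branches. Each pair then contributes the rank of an inclusion matrix.

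For the upper bound, we show that every MRSE rule can imitate Baldwin's rule, and that Baldwin's rule can run simple programs. Our program generates permutations through ties, stores them in binary, and uses the result to select a winner. Finally, a gadget of constant size turns each auxiliary alternative into a winner too.

### 1.1 Related Work and Discussions

**Likelihood of ties.** Marchant [3] obtained the rate $n^{-(m-1)/2}$ for all-way ties under certain scoring rules. The closest work is Xia's [1], which gives the exponent $k-1$ for maximin and Schulze, and for positional scoring rules, STV and Coombs whenever a $k$-way tie is feasible. We use his polyhedron theorem as our only probabilistic estimate. His construction for ranked pairs already addresses $k$ winners by about $\log k$ bits. Our Lemma 2 adapts his inclusion–exclusion profiles for STV. Ties in sequential scoring rules were studied experimentally in [4]. We know of no earlier determination of the growth in $k$ of the exponent for Baldwin's rule.

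**Scores on subsets.** Saari [5] showed that generic scoring vectors allow arbitrary outcomes on different subsets, whereas Borda outcomes are constrained. The independence behind Theorem 4(iii) is essentially due to him and to [1]. Lemma 5 is in the spirit of his profile decompositions [6].

**Computational aspects.** Parallel-universes tie-breaking comes from [7]. Mattei, Narodytska and Walsh [8] encode NP-hard problems in the tie-breaking of Baldwin's rule. Our encoding has a different aim, namely to minimize the rank of the ties.

**Inclusion matrices.** Lemma 3 is a variant of known bounds on Hilbert functions of subsets of the cube [9, 10, 11]. Its proof uses the standard monomial argument, as in [11].

## 2 Preliminaries

**Basic Setting.** Let $\mathcal A$ be the set of $m$ alternatives. A *fractional profile* is a vector $x\in\mathbb R^{m!}$ indexed by the rankings of $\mathcal A$. It is an *$n$-profile* if its entries are non-negative integers with sum $n$. We identify a ranking with its unit vector.

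**MRSE rules.** An MRSE rule is given by non-constant integer vectors $s^j=(s^j_0\ge\dots\ge s^j_{j-1})$, one for each $j\ge2$. We can write uniquely
$$s^j_i=\sum_{e=0}^{d_j}\gamma_{j,e}\binom ie,\qquad \gamma_{j,d_j}\neq0,\quad 1\le d_j\le j-1.$$
Put $\gamma_{j,e}=0$ for $e>d_j$. The *degree* of a set $S\subseteq\mathcal A$ is $d_{|S|}$.

For $a\in S$, let $f_{S,a}(R)=s^{|S|}_i$, where $i$ is the number of members of $S$ that $R$ ranks above $a$. The *score* of $a$ in $S$ is $f_{S,a}\cdot x$. The set $L_x(S)$ of *losers* consists of the members of $S$ with minimum score.

The set $\mathcal A$ is *reachable*. If $S$ is reachable and $|S|\ge2$, then so is $S\setminus\{a\}$ for each $a\in L_x(S)$. An alternative $a$ is a *winner* if $\{a\}$ is reachable.

**Definition 1 (Tie rank).** A *tie set* is a reachable set $S$ with at least two losers. Its *tie vectors* are $f_{S,a}-f_{S,b}$ for distinct $a,b\in L_x(S)$. The *tie rank* $\rho(x)$ is the dimension of the span of all tie vectors. Let $\ell_n(k,m)$ be the minimum tie rank of an $n$-profile with exactly $k$ winners, or $\infty$ if there is no such profile.

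We use two published results.

**Polyhedron theorem ([1, Theorem 1]).** *Let $H=\{x\in\mathbb R^{m!}:Ax\le b\}$, where $A$ is an integer matrix. Suppose that $H_0=\{x:Ax\le0\}$ meets the convex hull of $\Pi$. Then the supremum over $\Pi^n$ of the probability that the profile lies in $H$ is $0$ if $H$ contains no $n$-profile, and is $\Theta(n^{(\dim H_0-m!)/2})$ otherwise.*

**Kruskal–Katona theorem ([12, 13]).** *Let $1\le D\le e\le h$ be integers. Any $\binom he$ distinct sets of size $e$ together contain at least $\binom hD$ distinct subsets of size $D$.*

## 3 Tie Rank and Main Technical Theorems

The first lemma reduces the likelihood of ties to linear algebra.

**Lemma 1.** *For every MRSE rule and fixed $2\le k\le m$, we have $\mathrm{Tie}(k,m,n)=\Theta(n^{-\ell_n(k,m)/2})$, where $n^{-\infty}=0$.*

*Proof.* The *pattern* of $x$ is the map $S\mapsto L_x(S)$ on reachable sets. There are finitely many patterns, and each determines the winners and the tie rank $\rho$.

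The integer vectors with a given pattern are the integer points of a polyhedron $H$. Its constraints say that in each reachable set the losers have equal scores, and that every other member scores at least one more. If $H\ne\emptyset$, then $H_0$ has a point satisfying all constraints of the second kind strictly, so $\dim H_0=m!-\rho$. Also, $H_0$ contains the uniform distribution. Now apply the polyhedron theorem to each pattern with $k$ winners. ∎

In the next two theorems the rule is fixed. The $o(1)$ terms tend to zero as $k\to\infty$ and do not depend on $m$, $n$ or $x$.

**Theorem 1 (Lower bound on the tie rank).** *Let $D\ge1$, and suppose that $d_j\ge D$ for all large $j$. Then every $x$ with $k$ winners satisfies $\rho(x)\ge(1-o(1))\Lambda_D(k)$.*

**Theorem 2 (Upper bound on the tie rank).** *Let $D\ge1$ and let $k$ be sufficiently large. The bound $\ell_n(k,m)\le(1+o(1))\Lambda_D(k)$ holds for all sufficiently large $n$ and*

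*(i) every $m\ge k$, if $d_j\le D$ for all large $j$;*

*(ii) every sufficiently large $m$, if $d_j\le D$ for infinitely many $j$.*

**Remarks on the formula.** Breaking ties among $t$ alternatives gives at most about $t!$ branches, so $t\approx\log k/\log\log k$ alternatives must take part in ties. Keeping one of them tied across $k^\theta$ branches takes about $(\theta\log k)^D/D!$ equations. Averaging over $\theta\in[0,1]$ and multiplying by $t$ gives $\Lambda_D(k)$. The proofs are in Appendices A and B.

## 4 Smoothed Likelihood of Ties

### 4.1 Rules of Constant Degree

Lemma 1, Theorem 1 and Theorem 2(i) together give our main result.

**Theorem 3 (Likelihood of ties: degree $D$).** *Fix an MRSE rule with $d_j=D$ for all large $j$. For every $\varepsilon>0$ there is $k_0$ such that, for all fixed $m\ge k\ge k_0$ and all sufficiently large $n$,*
$$\mathrm{Tie}(k,m,n)=\Theta\big(n^{-\ell_n(k,m)/2}\big)\quad\text{and}\quad 1-\varepsilon\le\frac{\ell_n(k,m)}{\Lambda_D(k)}\le1+\varepsilon .$$
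*In particular, this holds for Baldwin's rule with $D=1$.*

No divisibility condition on $n$ is needed.

### 4.2 All MRSE Rules

Let $\ell(k)=\min_{m,n}\ell_n(k,m)$. Adding one copy of every ranking changes no losers, so the minimum is attained for infinitely many $n$. Hence $n^{-\ell(k)/2}$ is the slowest rate at which $k$-way ties become rare, over all fixed numbers of alternatives.

**Theorem 4 (Likelihood of ties: dichotomy).** *Fix any MRSE rule and let $D=\liminf_j d_j$.*

*(i) If $D<\infty$, then $\ell(k)=(1+o(1))\Lambda_D(k)$.*

*(ii) If $D=\infty$, then $\ell(k)$ grows faster than every power of $\log k$.*

*(iii) For all $k\ge2$ we have $\ell(k)\le k-1$, with equality if $d_j=j-1$ for all $j$.*

Part (i) follows from Theorems 1 and 2(ii). Part (ii) follows by applying Theorem 1 with every finite $D$. Part (iii) is proved in Appendix C.

## 5 Future Work

Theorem 3 is asymptotic in $k$, and it does not give the exact exponents for Baldwin's rule when $k$ is small. It would also be interesting to let $m$ grow with $n$, and to treat models whose convex hull misses the uniform distribution.

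## Appendix A: Proof of Theorem 1

### A.1 Three Lemmas on Ranks

**Lemma 2 (Test vectors).** *For $U\subseteq\mathcal A$ and distinct $a,b\in U$, there is a vector $z_{U,a,b}$ such that, for all $S$ and $c\in S$,*
$$f_{S,c}\cdot z_{U,a,b}=\gamma_{|S|,|U|-1}\,\mathbb 1[U\subseteq S]\,\big(\mathbb 1[c=a]-\mathbb 1[c=b]\big).$$

*Proof.* Let $g_{T,c}(R)$ indicate that $c$ is the last member of $T$ in $R$. Counting subsets of the alternatives above $c$ gives
$$f_{S,c}=\sum_e\gamma_{|S|,e}\sum_{T:\ c\in T\subseteq S,\ |T|=e+1}g_{T,c}.\tag{1}$$
For $\{a,b\}\subseteq W\subseteq U$, let $R_W$ list $W\setminus\{a,b\}$ first, then $b$, then $a$, and then the rest. Let $R'_W$ be $R_W$ with $a$ and $b$ swapped. Then $g_{T,c}\cdot(R_W-R'_W)$ equals $\mathbb 1[c=a]-\mathbb 1[c=b]$ if $\{a,b\}\subseteq T\subseteq W$, and is $0$ otherwise.

Put $z_{U,a,b}=\sum_W(-1)^{|U\setminus W|}(R_W-R'_W)$. By inclusion–exclusion, only the term $T=U$ of (1) contributes. ∎

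For a family $\mathcal F$ of sets, let $\chi_T$ be the function $S\mapsto\mathbb 1[T\subseteq S]$ on $\mathcal F$. Let $I_d(\mathcal F)$ be the dimension of the span of $\{\chi_T:|T|=d\}$.

**Lemma 3 (Inclusion rank).** *Let $1\le D\le d$ and $h\ge0$ be integers. If $|\mathcal F|\ge(D+1)2^h$ and all members of $\mathcal F$ have size at least $d$, then $I_d(\mathcal F)\ge\binom hD$.*

*Proof.* For $|T|=e<d$ we have $(|S|-e)\chi_T(S)=\sum_{i\notin T}\chi_{T\cup\{i\}}(S)$. The factor $|S|-e$ never vanishes on $\mathcal F$, so $I_0\le I_1\le\dots\le I_d$.

Order the sets $T$ by size, and then lexicographically. Let $\Sigma$ consist of those $T$ for which $\chi_T$ is not a combination of earlier functions. These functions form a basis of $\mathbb R^{\mathcal F}$, so $|\Sigma|=|\mathcal F|$. Multiplying a relation for $\chi_T$ by $\chi_{\{i\}}$, where $i\notin T$, gives one for $\chi_{T\cup\{i\}}$. Hence $\Sigma$ is closed under taking subsets.

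Suppose that $I_d<\binom hD$. Then $\Sigma$ has fewer than $\binom hD\le2^h$ members of each size $e\le D$. In particular, it has no member of size above $h$. By Kruskal–Katona, it has fewer than $\binom he$ members of each size $e$ with $D\le e\le h$. So $|\Sigma|<D2^h+2^h$, a contradiction. ∎

**Lemma 4 (Forests of ties).** *Let $1\le D\le d$, and let $F$ be a forest on $\mathcal A$ with $t$ edges. Suppose that for each edge $e$ there are at least $(D+1)2^{h_e}$ tie sets of degree $d$ in which both ends of $e$ are losers, where $h_e\ge0$ is an integer. Then*
$$\rho(x)\ge\sum_{e\in F}\binom{h_e}D-\binom{2t}{d+1}.$$

*Proof.* Consider vectors with coordinates $(U,a)$, where $|U|=d+1$ and $a\in U$. Let $u_{S,a}$ be $1$ at the coordinates $(U,a)$ with $U\subseteq S$, and $0$ elsewhere. Let $W$ be the span of the vectors $u_{S,a}-u_{S,b}$ over all edges $\{a,b\}$ and their given tie sets $S$.

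Order the edges $e_i=\{a_i,b_i\}$ so that $a_i$ lies on no earlier edge. On the coordinates $(\cdot,a_i)$, the vectors of earlier edges vanish. On the same coordinates, the vectors of $e_i$ have rank at least $\binom{h_{e_i}}D$, by Lemma 3 applied to the sets $S\setminus\{a_i\}$. Hence $\dim W\ge\sum_e\binom{h_e}D$.

Define a linear map by $\psi(u)_{U,a,b}=u(U,a)-u(U,b)$. For $S$ of degree $d$, Lemma 2 gives
$$\psi(u_{S,c})_{U,a,b}=f_{S,c}\cdot z_{U,a,b}/\gamma_{|S|,d}.$$
So $\psi(W)$ lies in a linear image of the span of the tie vectors, and $\dim\psi(W)\le\rho(x)$.

If $u\in W\cap\ker\psi$, then $u(U,a)$ does not depend on $a$. It is zero if some member of $U$ lies on no edge. Therefore $\dim(W\cap\ker\psi)\le\binom{2t}{d+1}$. ∎

### A.2 Full Proof of Theorem 1

Write $\lambda=\log k$ and $\rho=\rho(x)\ge1$. We may assume that $\rho\le\Lambda_D(k)$. Choose $j_0$ with $d_j\ge D$ for all $j\ge j_0$, and let $J=\max(j_0,2\rho+1)$. Then $J<k\le m$ for large $k$. Call a tie set *large* if it has more than $J$ members.

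**Step 1. Few alternatives and few degrees occur.** Choose a basis among the tie vectors $f_{S,a}-f_{S,b}$. Let $A_0$ be the set of alternatives that appear in it as $a$ or $b$, so $|A_0|\le2\rho$.

We claim that every loser $a$ of a large tie set $S$ lies in $A_0$. Otherwise, pick $c\in S\setminus(A_0\cup\{a\})$ and a set $U\subseteq S$ of size $d_{|S|}+1$ that contains $a$ and $c$. By Lemma 2, $z_{U,a,c}$ is orthogonal to the basis. But it is not orthogonal to $f_{S,a}-f_{S,b}$, where $b$ is another loser. This is a contradiction.

Next, for any tie vector from a set of degree $d$, some test vector with $|U|=d+1$ is not orthogonal to it. That test vector is orthogonal to all tie vectors from sets of lower degree. So the tie sets have at most $\rho$ different degrees.

**Step 2. Many pairs tie often.** For a pair $e\subseteq A_0$, let $N_e$ count the large tie sets in which both members of $e$ are losers. For $\theta\in[0,1]$, let $\Gamma_\theta$ be the graph of pairs with $N_e\ge k^\theta$. Let $r=r(\theta)$ be the number of edges in a spanning forest of $\Gamma_\theta$. We claim that, uniformly in $\theta$,
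$$r(\theta)\ge(1-\theta-o(1))\,\lambda/\log\lambda.\tag{2}$$

Call a large tie set *light* if two of its losers are non-adjacent in $\Gamma_\theta$. There are at most $(2\rho)^2k^\theta$ light sets, and each has at most $2\rho$ successors. Every reachable set of size $J$ ends an elimination path that meets no light set and starts at $\mathcal A$ or at a successor of a light set.

We count such paths from a fixed starting set. At each tie on the path, the losers form a clique of $\Gamma_\theta$. Each tie therefore removes one of the at most $2r$ non-isolated vertices, so there are at most $2r$ ties.

Choose a root in each component of $\Gamma_\theta$, which leaves $r$ non-roots. Label a non-root $i$ if it is removed at the $i$-th tie of the path, and $0$ if it is removed at no tie. A clique contains at most one root, so the labels determine the path. Hence there are at most $(2r+1)^r$ paths.

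The reachable sets of size $J$ cover all $k$ winners. Therefore
$$k/J\le\big(1+(2\rho)^3k^\theta\big)(2r+1)^r.$$
Taking logarithms gives $r\log(2r+1)\ge(1-\theta)\lambda-O(\log\lambda)$. Either $r\ge\lambda$ or $\log(2r+1)\le\log\lambda+2$, and (2) follows in both cases.

**Step 3. Sum over a forest.** Fix $\varepsilon\in(0,1)$, on which the constants below may depend. Build a spanning forest $F$ of $\Gamma_\varepsilon$ greedily, in decreasing order of $N_e$. For each $\theta\in[\varepsilon,1]$, exactly $r(\theta)$ edges of $F$ lie in $\Gamma_\theta$.

Put $\theta_e=\min(1,\log_kN_e)\ge\varepsilon$. By Step 1, at least $N_e/\rho$ of the sets counted by $N_e$ share one degree, and that degree is at least $D$. We can choose integers $h_e=\theta_e\lambda-O(\log\lambda)$ with $N_e/\rho\ge(D+2)2^{h_e}$.

The shared degree is exactly $D$. Otherwise Lemma 4, applied to the single edge $e$ with $D+1$ in place of $D$, would give $\rho=\Omega(\lambda^{D+1})$. This contradicts $\rho\le\Lambda_D(k)$.

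Moreover, $F$ has fewer than $\lceil2\varepsilon^{-D}\lambda/\log\lambda\rceil$ edges. Otherwise Lemma 4, applied to exactly that many edges, would give
$$\rho\ge(2-o(1))\frac{\lambda^{D+1}}{D!\log\lambda}-O\big((\lambda/\log\lambda)^{D+1}\big)>\Lambda_D(k).$$

So when Lemma 4 is applied to all of $F$, the subtracted term is $o(\Lambda_D(k))$, and
$$\rho\ge(1-o(1))\frac{\lambda^D}{D!}\sum_{e\in F}\theta_e^D-o(\Lambda_D(k)).$$
By (2),
$$\sum_{e\in F}\theta_e^D\ge\int_\varepsilon^1D\theta^{D-1}r(\theta)\,d\theta\ge\Big(\frac1{D+1}-\varepsilon^D-o(1)\Big)\frac\lambda{\log\lambda}.$$
Since $\varepsilon$ is arbitrary, the theorem follows. ∎

## Appendix B: Proof of Theorem 2

### B.1 Reduction to Baldwin's Rule

A *tournament* is a real function $w$ on ordered pairs of alternatives with $w(a,b)=-w(b,a)$. The *$w$-score* of $a$ in $S$ is $w(a,S)=\sum_{c\in S}w(a,c)$. Let $L_w(S)$ be the set of its minimizers in $S$. Eliminating these losers defines the *Baldwin winners* of $w$.

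**Lemma 5 (Imitating Baldwin).** *For every MRSE rule and every tournament $w$, there is a fractional profile $x$ with $L_x(S)=L_w(S)$ for all $S$ with $|S|\ge2$.*

*Proof.* Let $(\xi_a)_{a\in\mathcal A}$ be independent and uniform on $[0,1]$, and let $R_\xi$ rank the alternatives by decreasing $\xi$. Put $\phi(t)=\operatorname{sign}(t)-2t$ and
$$x=\sum_{\{a,b\}}w(a,b)\,\mathbb E\big[\phi(\xi_a-\xi_b)\,R_\xi\big].$$
The function $\phi(\xi_a-\xi_b)$ integrates to zero in each variable separately. So the pair $\{a,b\}$ affects no score in $S$ unless $a,b\in S$. By antisymmetry, it then affects only the scores of $a$ and $b$.

Let $j=|S|$, and condition on $a$ having exactly $i$ members of $S$ above it. Then $\operatorname{sign}(\xi_a-\xi_b)$ has mean $\frac{j-1-2i}{j-1}$. Also, $\xi_a$ has mean $\frac{j-i}{j+1}$ and $\sum_{c\in S}\xi_c$ has mean $j/2$. It follows that $\phi(\xi_a-\xi_b)$ has mean $\frac{j-1-2i}{j^2-1}$. Hence $f_{S,a}\cdot x=\kappa_j\,w(a,S)$, where
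$$\kappa_j=\frac{\sum_i(j-1-2i)s^j_i}{j(j^2-1)}=\frac{\sum_{i<i'}(s^j_i-s^j_{i'})}{j(j^2-1)}>0.\qquad∎$$

Our tournaments will have both intended and accidental ties. The next definition charges only for the intended ones.

**Definition 2 (Plans).** A *plan* is a tournament $w$ together with a family $\mathcal N$ of sets of alternatives.

- An alternative is *forced* if we can make it win when we choose which member of $L_w(S)$ to eliminate at each $S\in\mathcal N$, and an opponent chooses at all other sets.
- The *cost* of the plan is the dimension of $V=\operatorname{span}\{f_{S,a}-f_{S,b}:S\in\mathcal N,\ a,b\in L_w(S)\}$.
- The plan is *integral* if $V^\perp$ contains an integer vector $y$ whose entries sum to $1$.

The vectors $f_{S,a}$ here belong to the MRSE rule under study. Enlarging the set of alternatives preserves the linear relations among them. The vector $y$ carries over if we append the new alternatives to each ranking.

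**Lemma 6 (Realizing a plan).** *Suppose that a plan on $m_0$ alternatives has cost $C$ and exactly $k$ Baldwin winners, all forced. Then, for every $m\ge m_0$, we have $\ell_n(k,m)\le C$ for all large multiples $n$ of $m!$. If the plan is integral, this holds for all large $n$.*

*Proof.* A new alternative that loses to all others by a sufficiently large weight is the unique first loser. So we may assume that $m=m_0$.

Take $x\in V^\perp$ from Lemma 5. Choose a rational $x'\in V^\perp$ near $x$ such that $(f_{S,a}-f_{S,b})\cdot x'\ne0$ whenever $f_{S,a}-f_{S,b}\notin V$. This is possible because $V^\perp$ is a rational subspace and we avoid only finitely many of its proper subspaces.

If $x'$ is close enough to $x$, then $L_{x'}(S)\subseteq L_w(S)$ for all $S$, with equality on $\mathcal N$. So the winners of $x'$ are Baldwin winners of $w$, and they include all forced alternatives. Thus $x'$ has exactly $k$ winners, and $\rho(x')\le C$.

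Subtract a multiple of the all-ones vector $\mathbf 1$ from $x'$ and rescale, so that $x'$ is an integer vector with sum zero. Consider
$$\lfloor n/m!\rfloor\,\mathbf 1+Kx'+(n\bmod m!)\,y,$$
omitting the last term if $m!\mid n$. Two scores in a set that are equal under $x'$ are also equal under $y$. For a large integer $K$, independent of $n$, all strict comparisons under $x'$ are preserved too. For large $n$, the displayed vector is therefore an $n$-profile with the same losers as $x'$. ∎

### B.2 Programs

Let $w_0$ be a tournament on a set $B$. An *instruction* has the form "reduce $Y$ to $p$ with bias $\mu$", where $Y\subseteq B$, $p\ge0$ is an integer, and $\mu:Y\to\mathbb R$. It acts on the current set $X\subseteq B$ as follows:

> While $|X\cap Y|>p$, delete from $X$ some $a\in X\cap Y$ that minimizes the *biased score* $w_0(a,X)+\mu(a)$.

A *program* is a sequence of instructions $(Y_i,p_i,\mu_i)$, $i=1,\dots,t$, started at $X=B$.

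**Lemma 7 (Running a program).** *The tournament $w_0$ extends to a tournament $w$ on $B\cup\{\zeta_1,\dots,\zeta_{t+1}\}$ with the following properties. Let $X\subseteq B$, $i\le t$ and $S=X\cup\{\zeta_i,\dots,\zeta_{t+1}\}$.*

- *If $|X\cap Y_i|>p_i$, then $L_w(S)$ is the set of alternatives that instruction $i$ may delete next.*
- *Otherwise, $L_w(S)=\{\zeta_i\}$.*

*Moreover, every member of $B$ beats $\zeta_{t+1}$.*

*Proof.* Put $w(a,\zeta_{t+1})=1$ for all $a\in B$. For $i=t,\dots,1$ in turn, choose a large number $K$ and put
$$w(a,\zeta_i)=-K+\mu_i(a)-\sum_{l>i}w(a,\zeta_l)\quad(a\in Y_i),\qquad w(\zeta_{t+1},\zeta_i)=K\big(p_i+\tfrac32\big).$$
The other weights between $\zeta_i$ and $B\cup\{\zeta_{i+1},\dots,\zeta_{t+1}\}$ are zero.

In $S$, each $a\in X\cap Y_i$ has $w$-score exactly $-K+w_0(a,X)+\mu_i(a)$. As $K\to\infty$, the $w$-score of $\zeta_i$ is $K(|X\cap Y_i|-p_i-\frac32)+O(1)$, and all other $w$-scores are bounded below. The coefficient of $K$ for $\zeta_i$ is at least $-\frac12$ in the first case and at most $-\frac32$ in the second. So any sufficiently large $K$ works. ∎

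We call the $\zeta_i$ *clocks*. If every execution of the program leaves a single alternative, then these survivors are exactly the Baldwin winners of $w$.

### B.3 The Selector

Let $\lambda=\log k$. Let $q=2^\beta$ be the largest power of two that is at most $\lambda/\log^2\lambda$, and let $G=\lceil\lambda/\log(q!)\rceil$. As $k\to\infty$,
$$(q!)^G\ge k,\qquad G\to\infty,\qquad Gq\beta\sim\lambda,\qquad Gq\sim\lambda/\log\lambda.\tag{3}$$

**Lemma 8 (Selector).** *There is a set $M$ of $O(Gq^2)$ auxiliary alternatives, depending only on $k$, with the following property. For every disjoint set $P$ with $1\le|P|\le k$, some integral plan on $P\cup M$ has exactly $P$ as its Baldwin winners, and all of them are forced. Every set in its family $\mathcal N$ contains $P$. If all these sets have degree at most $D$, then the cost is at most $(1+o(1))\Lambda_D(k)$.*

*Proof.* **Step 1. Alternatives and weights.** The program has *stages* $\tau=(g,i)$ in lexicographic order, where $1\le g\le G$ is the *block* and $1\le i\le q$. The indices $u,v$ range over $\{0,\dots,q-1\}$. The set $B$ consists of $P$ and the following alternatives:

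- for each block $g$, *letters* $a_{g,u}$ and their *twins* $\bar a_{g,u}$;
- for each stage $\tau$, *sensors* $\sigma_{\tau,u}$;
- for each stage $\tau$ and each $0\le l<\beta$, two *records* $r_{\tau,l,0}$ and $r_{\tau,l,1}$.

For $\tau=(g,i)$, let
$$E_{\tau,u}=\{\bar a_{g,u}\}\cup\{r_{\tau,l,\mathrm{bit}_l(u)}:0\le l<\beta\}.$$

A *run* assigns a value $u_\tau$ to each stage, so that each block uses every value once. Its *code* is the set of records outside $\bigcup_\tau E_{\tau,u_\tau}$. The $(q!)^G$ codes are distinct and have the same size. Assign distinct codes $C_p$ to the members $p$ of $P$.

Up to antisymmetry, all weights are zero except the following, where $\tau=(g,i)$:
$$\begin{aligned}
w_0(\sigma_{\tau,u},a_{g,v})&=2uv,\\
w_0(\sigma_{\tau,u},r_{(g,i'),l,1})&=-2u\,2^l&&(i'<i),\\
w_0(c,\sigma_{\tau,u})&=1&&(c\in E_{\tau,u}),\\
w_0(p,c)&=1&&(p\in P,\ c\in C_p).
\end{aligned}$$

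**Step 2. The program.** Stage $\tau=(g,i)$ consists of four instructions. We show inductively that it deletes exactly the following: an arbitrary remaining letter $a_{g,u_\tau}$, the set $E_{\tau,u_\tau}$, and the sensors of $\tau$. Let $Z_\tau$ consist of $P$ and all sensors of stages $\tau'\ge\tau$.

1. *Choose.* Reduce the letters of block $g$ to $q-i$, with bias $-w_0(\cdot,Z_\tau)$. All remaining letters of the block have biased score $0$, so any one of them may be deleted. Call it $a_{g,u_\tau}$.

2. *Read.* Reduce the sensors of $\tau$ to $q-1$, with bias $\mu(\sigma_{\tau,u})=u^2-w_0(\sigma_{\tau,u},B)$. The effect of each earlier deleted letter of the block is cancelled by the records deleted with it. So the biased score of $\sigma_{\tau,u}$ is
$$u^2-2uu_\tau+\mathbb 1[\bar a_{g,u}\text{ has been deleted}].$$
Its unique minimum is at $u=u_\tau$.

3. *Write.* Reduce the set consisting of the twins of block $g$ and the records of $\tau$ to $q-i+\beta$, with bias $-w_0(\cdot,Z_\tau)$. This deletes $\beta+1$ alternatives. Throughout the instruction, the biased score of $c$ is $-\mathbb 1[c\in E_{\tau,u_\tau}]$. So exactly $E_{\tau,u_\tau}$ is deleted.

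4. *Clear.* Reduce the sensors of $\tau$ to $0$, with zero bias.

After the last stage, what remains is $P$ together with the code $C$ of the chosen run. Now reduce $P$ to $1$, and then the records to $0$, both with zero bias. While $P$ is being reduced, the score of $p$ is $|C_p\cap C|$. So $p$ survives if $C=C_p$.

Apply Lemma 7, and let $M$ consist of all alternatives outside $P$, including the clocks. Then $|M|=O(Gq^2)$. Let $\mathcal N$ consist of the sets, including their remaining clocks, at which a *Choose* instruction can begin. Every Baldwin winner lies in $P$, and every member of $P$ is forced.

**Step 3. The cost.** Two sets of $\mathcal N$ from the same stage $(g,i)$ differ only in two ways. They may contain different pairs $\{a_{g,u},\bar a_{g,u}\}$, and they may contain different members of at most $gq\beta$ pairs of records. Allowing one base vector for each of the $q$ stages, the indicator vectors of all the sets of block $g$ span a space of dimension at most
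$$\nu_g=gq\beta+2q.$$

Fix a letter $c$ of block $g$. On sets $S$ containing $c$, the inner sum in (1) is a homogeneous polynomial map of degree $e$ in the indicator vector of $S$. Its values on block $g$ therefore span a space of dimension at most $\binom{\nu_g+e-1}e$. Summing over $e\le D$, the vectors $f_{S,c}$ of block $g$ span a space of dimension at most $\binom{\nu_g+D}D$.

For large $k$ we have $\nu_g+D\le(g+3)q\beta$. The cost is then at most
$$\sum_{g=1}^Gq\binom{\nu_g+D}D\le\frac{q(q\beta)^D}{D!}\sum_{g=1}^G(g+3)^D=(1+o(1))\frac{Gq\,(Gq\beta)^D}{(D+1)!}.$$
By (3), this equals $(1+o(1))\Lambda_D(k)$.

**Step 4. Integrality.** Let $R$ be a ranking with all twins above all letters. For a letter $a$, obtain $R_a$ from $R$ by moving $\bar a$ to the top. Obtain $R'_a$ from $R_a$ by swapping $a$ and $\bar a$. Put
$$y=R+\sum_a(R'_a-R_a),$$
an integer vector with sum $1$.

Each $S\in\mathcal N$ contains both or neither of $a$ and $\bar a$. So $R'_a-R_a$ changes the score of no other letter in $S$. If $a\in S$, it adds $s_0^{|S|}-f_{S,a}(R)$ to the score of $a$, because the same alternatives are above $a$ in $R$ and in $R_a$. Hence every letter in $S$ has score $s^{|S|}_0$ under $y$, and $y\in V^\perp$. ∎

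### B.4 Making the Auxiliary Alternatives Win

**Lemma 9 (Promotion).** *Consider an integral plan on a set $B$ with $|B|\ge2$, and let $v\in B$. There is an integral plan on $B$ and three new alternatives $a,b,c$ in which $a,b,c,v$ and all previously forced alternatives are forced. Its cost is larger by at most $4$.*

*Proof.* **Step 1. Weights.** Let $B'=B\setminus\{v\}$ and let $\eta>0$ be small. Rescale $w$ so that all $w$-scores in subsets of $B$ have absolute value below $\eta$. Let each of $a,b,c$ beat each member of $B'$ by $\eta$, and put
$$w(a,v)=5-\eta,\qquad w(v,c)=5+\eta,\qquad w(c,a)=5,$$
$$w(b,a)=t_1,\qquad w(b,v)=t_2,\qquad w(b,c)=t_3.$$
Add three sets to $\mathcal N$:
$$S_0=B\cup\{a,b,c\},\qquad S_1=B\cup\{b,c\},\qquad S_2=\{a,c,v\}.$$

Choose the $t_i$ so that $a,b,v$ have equal $w$-scores in $S_0$ and $b,c$ have equal $w$-scores in $S_1$. Up to constant terms of size $O(\eta)$, these equations are
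$$t_1=t_2,\qquad 2t_1+t_2+t_3=0,\qquad t_2+2t_3=-5.$$
The system is nonsingular, and its solution is $(1,1,-3)+O(\eta)$.

**Step 2. Eliminations.** Members of $B'$ always have $w$-score $O(\eta)$. Up to $O(\eta)$, the $w$-scores of $(a,b,c,v)$ in $S_0$ are $(-1,-1,3,-1)$. So the losers are $a,b,v$, and we have three options.

- *Delete $v$.* Then $(a,b,c)$ have approximate scores $(-6,-2,8)$. So $a$ is eliminated, followed by $b$. Now $c$ beats every remaining alternative. Since $w$-scores sum to zero, $c$ is never a loser, and it wins.

- *Delete $a$.* We reach $S_1$, where $(b,c,v)$ have approximate scores $(-2,-2,4)$ and the losers are $b,c$. If we delete $c$, then $v$ is eliminated next and $b$ wins. If we delete $b$, then $c$ is eliminated next and we reach $B$, where the old plan applies.

- *Delete $b$.* As long as some member of $B'$ remains, each such member has negative score, while $a,c,v$ have non-negative scores. So we reach $S_2$, where $(a,c,v)$ have scores exactly $(-\eta,-\eta,2\eta)$. Deleting $c$ makes $a$ win, and deleting $a$ makes $v$ win.

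The three new sets add at most $2+1+1$ to the cost.

**Step 3. Integrality.** Start from the old vector $y$. In a set $S$ of size $j$, all scores under $y$ are congruent modulo $\delta_j=\gcd_i(s^j_i-s^j_{i+1})$.

Let $u,u'\in S$. Consider the difference of two rankings that differ by an adjacent swap of $u$ and $u'$. For any chosen $i$, such a difference can be made to transfer $s^j_i-s^j_{i+1}$ points between them in $S$. It changes no other score in $S$, and no score in a set that lacks $u$ or $u'$. By adding integer combinations of these differences to $y$, we can transfer any multiple of $\delta_j$.

Make the following transfers in order:

1. between $a$ and $v$, to equalize $a$ and $c$ in $S_2$;
2. between $b$ and $v$, to equalize $b$ and $c$ in $S_1$;
3. between $b$ and $a$, to equalize $b$ and $v$ in $S_0$;
4. between $a$ and a member of $B'$, to equalize $a$ and $v$ in $S_0$.

No transfer disturbs an earlier equality or any subset of $B$, and the sum of $y$ remains $1$. ∎

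### B.5 Full Proof of Theorem 2

**Part (i).** By (3) and the choice of $q$,
$$|M|=O(\lambda^2/\log^3\lambda)=o(\Lambda_D(k)).$$
Apply Lemma 8 with $|P|=k-4|M|$, which is at least $k/2$ for large $k$. All sets in $\mathcal N$ contain $P$, so for large $k$ they have degree at most $D$.

Now apply Lemma 9 once for each member of $M$. The result is an integral plan on $|P|+4|M|=k$ alternatives, all of which are forced. Its cost is at most
$$(1+o(1))\Lambda_D(k)+4|M|=(1+o(1))\Lambda_D(k).$$
Lemma 6 gives the claim for every $m\ge k$.

**Part (ii).** Use the construction of Lemma 8 with $|P|=k$ and one change. Give each stage some dummy alternatives with zero $w_0$-weights, and delete them in its *Clear* instruction.

All sets of $\mathcal N$ from one stage have the same size. The dummies of a stage increase this size only for that stage and for earlier ones. Working from the last stage to the first, we can therefore arrange that each of these sizes $j$ satisfies $d_j\le D$. Steps 2–4 in the proof of Lemma 8 are unaffected, and Lemma 6 gives the claim. ∎

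## Appendix C: Proof of Theorem 4(iii)

**Upper bound.** Let $w$ be a directed $k$-cycle with unit weights, or the zero tournament if $k=2$. Let $\mathcal N=\{\mathcal A\}$. All alternatives are losers in $\mathcal A$. Deleting one leaves a directed path, which is eliminated from its last vertex backwards, so its first vertex wins. Thus all $k$ alternatives are forced at cost at most $k-1$, and Lemma 6 applies.

**Lower bound.** Suppose that $d_j=j-1$ for all $j$, and let $x$ have $k$ winners. Consider a combination $\sum_{S,a}\mu_{S,a}f_{S,a}$ over tie sets $S$ and their losers $a$. Assume that $\sum_a\mu_{S,a}=0$ for each $S$, and that not all coefficients vanish.

Take a largest $S$ with a non-zero coefficient, and losers $a,b$ with $\mu_{S,a}\ne\mu_{S,b}$. By Lemma 2, the product of the combination with $z_{S,a,b}$ is $\gamma_{|S|,|S|-1}(\mu_{S,a}-\mu_{S,b})\ne0$. So no such combination is zero, and
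$$\rho(x)=\sum_{S\text{ a tie set}}\big(|L_x(S)|-1\big).$$

Choose one predecessor for each reachable set other than $\mathcal A$. This gives a rooted tree with at least $k$ leaves, in which each $S$ has at most $|L_x(S)|$ children. Hence the sum is at least $k-1$. ∎
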